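\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\La}{\Lambda_D}
\newcommand{\Di}{\mathcal D^\infty}
\newcommand{\E}{\mathcal E}
\newcommand{\Et}{\widetilde{\mathcal E}_G}
\newcommand{\Res}{\mathcal R}
\newcommand{\hp}{\widehat\psi}
\newcommand{\eps}{\epsilon}

\title{A Short Convergence Proof for Mollified PINNs for\\ Fractional Diffusion Equations in Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the mollified physics-informed neural networks (PINNs) of Abdo, Chai, Hu and Yang converge in every space-time Sobolev norm. Their analysis makes two assertions: the generalization error can be made arbitrarily small, and it controls the total error. We derive the first from one multiplier bound, under the same regularity of the solution. The second is false as printed. We show that it holds once the initial residual is taken on the mollified network and the constant depends on the right norm of the velocity, for every velocity for which their regularity theorem is valid. A version with residuals of several orders holds for all velocities. The proof is a single application of Gronwall's inequality.
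\end{abstract}

\section{Introduction}

Advection-diffusion equations with fractional dissipation describe a substance that is carried by a flow and spreads by long jumps. In a bounded domain, one standard model of the dissipation is a power of the Dirichlet Laplacian. High regularity in the scale of this operator comes with a hierarchy of boundary conditions \cite{Grubb}, which a neural network has no reason to satisfy.

PINNs \cite{RPK} approximate a solution by minimizing the residuals of the equation. Their error analysis usually combines an approximation theorem with a stability estimate, as in the frameworks of \cite{MM,SZK,ZMM}. Abdo, Chai, Hu and Yang \cite{ACHY} brought this program to the spectral fractional Laplacian. Their idea is to compose the network with a regularizer $J_\eps$ that enforces all the boundary conditions at once. Their main result has two parts. In the notation recalled below, \cite[Theorem 3.1]{ACHY} says that some network makes the generalization error $\E_G$ as small as desired, and \cite[Theorem 4.1]{ACHY} says that the total error obeys
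\begin{equation}\label{printed}
\E[\ell,k]^2\le C\,\E_G[\ell+k,k]^2,
\end{equation}
with $C$ depending on the $W^{\max\{\ell,k\},\infty}$ norm of the velocity $u$. Later work treats whole-space fractional operators \cite{CLSSS}, but we know of no other proof of the results of \cite{ACHY}.

We simplify both parts. For the first, \cite{ACHY} seeks bounds uniform in $\eps$, by commuting $J_\eps$ with powers of the Laplacian in each term of the residual. We choose $\eps$ before the network. Uniformity is then unnecessary, and one inequality handles all terms. For the second, \cite{ACHY} argues by induction on $k$, with two parity cases at each stage. We use one energy in which each time derivative replaces one space derivative, so that the estimate closes in one step.

The statements of \cite{ACHY} need three qualifications, and we say at the outset what is proved here.
\begin{enumerate}
\item \emph{Inequality \eqref{printed} is false}, for all $\ell$, $k$ and $\eps$ (Proposition~\ref{false}). Its left side concerns the mollified network, whereas the initial residual on its right side concerns the network itself. We prove it with the initial residual corrected, and with a constant depending on $\|u\|_{W^{\ell+k,\infty}}$. The norm $W^{\max\{\ell,k\},\infty}$ does not suffice in general (Proposition~\ref{norm}).
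\item As in \cite{ACHY}, a smooth solution means one that lies in the domain of every power of the Dirichlet Laplacian. For such solutions we prove \cite[Theorem 3.1]{ACHY} with its original residuals. Contrary to \cite[Theorem A.1]{ACHY}, this regularity is not automatic, and the conclusion can fail without it (Proposition~\ref{rough}).
\item Our corrected form of \eqref{printed} keeps the original PDE residual term for every $u$ for which \cite[Theorem A.1]{ACHY} is valid. For arbitrary $u$, our bound also contains lower-order derivatives of the residual. These arise in the induction of \cite{ACHY} too, where they are absorbed without justification.
\end{enumerate}

The ingredients of the proof are known. The smoothing and convergence properties of $J_\eps$ appear in \cite{Abdo} and \cite[Proposition 2.3]{AL}. Estimating the transport term through local operators, as in Proposition~\ref{transport}, follows \cite{ACHY}; for earlier estimates at the level of $H^2$, see \cite[Section 5]{CI} and \cite[Section 7]{CN}. Energies with a fixed total number of space and time derivatives are classical for hyperbolic boundary problems \cite{RM}.

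\subsection{Dirichlet fractional Laplacian}
Let $\Omega\subset\R^d$ be a smooth bounded domain, $T>0$, $Q=\overline\Omega\times[0,T]$ and $\N=\{0,1,\dots\}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Fix an orthonormal basis $(w_j)$ of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$, and set
\[
\La^sv=\sum_j\lambda_j^{s/2}(v,w_j)w_j,\qquad |v|_s=\|\La^sv\|.
\]
Then
\begin{equation}\label{poincare}
|v|_s\le\lambda_1^{(s-s')/2}|v|_{s'}\qquad\text{for }s\le s'.
\end{equation}
Let $\Di=\bigcap_{s\ge0}\mathcal D(\La^s)$ and $X=C^\infty([0,T];\Di)$. We use elliptic regularity in the following form \cite[Section 6.3.2]{Evans}: if $v\in H_0^1$ and $\Delta v\in H^m$ with $m\in\N$, then $\|v\|_{H^{m+2}}\le C\|\Delta v\|_{H^m}$. It shows that $\Di$ consists of the $v\in C^\infty(\overline\Omega)$ with $\Delta^pv|_{\pa\Omega}=0$ for all $p\in\N$, and that $X$ consists of the $v\in C^\infty(Q)$ with $v(t)\in\Di$ for all $t$.

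For $m\in\N$, let $D_m$ be the differential operator $(-\Delta)^{m/2}$ if $m$ is even, and $\na(-\Delta)^{(m-1)/2}$ if $m$ is odd. It acts on all smooth functions. For $v,w\in\Di$,
\begin{equation}\label{local}
(D_mv,D_mw)=(\La^mv,\La^mw),\qquad \|v\|_{H^m}\le C|v|_m.
\end{equation}
The identity follows from Green's formula and $-\Delta=\La^2$ on $\Di$. The inequality follows by iterating the elliptic estimate.

For $\eps\in(0,1)$, the regularizer is the following average of the Dirichlet heat semigroup:
\[
J_\eps=\frac1{|\ln\eps|}\int_\eps^{1/\eps}e^{t\Delta_D}\,\frac{dt}t .
\]

\subsection{Residuals and errors}
Let $\alpha\in[0,2]$ and $f\in X$. Let $u$ be a smooth vector field on $Q$, divergence-free and tangent to $\pa\Omega$. The problem is
\begin{equation}\label{pde}
L\psi:=\pa_t\psi+u\cdot\na\psi+\La^\alpha\psi=f,\qquad \psi|_{\pa\Omega}=0,\qquad\psi(0)=\psi_0\in\Di .
\end{equation}
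A \emph{smooth solution} is a solution $\psi\in X$. Networks have a fixed activation $\sigma\in C^\infty(\R)$ that is not a polynomial, such as $\tanh$. For a network $\hp$, put
\[
e=J_\eps\hp-\psi,\qquad \Res_i=LJ_\eps\hp-f=Le,\qquad \Res_t=\sum_{j=1}^k\pa_t^j(\hp-\psi)(0).
\]
For $\ell,k\in\N$, the total and generalization errors of \cite{ACHY} are
\[
\E[\ell,k]^2=\sum_{j=0}^k\int_0^T|\pa_t^je|_\ell^2\,dt,\qquad
\E_G[\ell,k]^2=\E_G^i[\ell,k]^2+\E_G^t[\ell,k]^2+(\E_G^b)^2,
\]
where
\[
\E_G^i[\ell,k]^2=\sum_{j=0}^k\int_0^T\|D_\ell\pa_t^j\Res_i\|^2dt,\qquad
\E_G^t[\ell,k]=\|D_\ell\Res_t\|,\qquad
\E_G^b=\|\hp\|_{L^2(\pa\Omega\times(0,T))}.
\]
By \eqref{local}, the total error controls the space-time Sobolev norms:
\begin{equation}\label{sobolev}
\|\psi-J_\eps\hp\|_{H^k(\Omega\times(0,T))}\le C\,\E[k,k].
\end{equation}

The \emph{corrected generalization error} keeps $\E_G^i$, drops the boundary term, and measures the initial mismatch after mollification:
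\begin{equation}\label{corrected}
\Et[\ell,k]^2=\E_G^i[\ell,k]^2+\sum_{j=0}^k\big|\pa_t^j(J_\eps\hp-\psi)(0)\big|_\ell^2 .
\end{equation}
Like $\E_G$, it can be computed from the data, since \eqref{pde} determines each $\pa_t^j\psi(0)$.

We call $u$ \emph{admissible} if $u(t)\cdot\na$ maps $\Di$ into itself for every $t$. Examples are fields vanishing near $\pa\Omega$ and rigid rotations of a ball. If \eqref{pde} has a smooth solution for all data, as \cite[Appendix A]{ACHY} asserts, then $u$ is admissible (Proposition~\ref{admissible}).

\subsection{Organization of the paper}
Section~\ref{sec:reg} contains the one estimate on $J_\eps$ that we need. Sections~\ref{sec:gen} and \ref{sec:tot} prove the two parts of the convergence theorem, and Section~\ref{sec:end} comments on them. Appendix~\ref{app} examines the hypotheses; the proofs of the two theorems do not use it.

\section{Properties of the Regularizers}\label{sec:reg}

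The following bound turns an $L^2$ approximation into an approximation in any spectral norm.

\begin{prop}\label{reg}
Let $s\ge0$, $\eps\in(0,1)$, $g\in L^2(\Omega)$ and $v\in\Di$. Then $J_\eps g\in\Di$, and
\begin{equation}\label{regest}
|J_\eps g-v|_s\le C\Big(\eps^{-s/2}\|g-v\|+\frac{|v|_{s+2}}{|\ln\eps|}\Big),
\end{equation}
where $C$ depends only on $s$ and $\Omega$.
\end{prop}

\begin{proof}
We have $J_\eps w_j=\mu_\eps(\lambda_j)w_j$, where
\begin{equation}\label{mult}
0<\mu_\eps(\lambda)=\frac1{|\ln\eps|}\int_\eps^{1/\eps}e^{-t\lambda}\frac{dt}t\le2e^{-\eps\lambda}\le C(\eps\lambda)^{-s/2}.
\end{equation}
Splitting the integral at $t=1$ gives, for $\lambda\ge\lambda_1$,
\[
|\ln\eps|\,|\mu_\eps(\lambda)-1|\le\int_\eps^1\frac{1-e^{-t\lambda}}t\,dt+\int_1^{1/\eps}\frac{e^{-t\lambda}}t\,dt\le\lambda+\frac1\lambda\le C\lambda .
\]
Write $J_\eps g-v=J_\eps(g-v)+(J_\eps-1)v$ and apply Parseval's identity to each term.
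\end{proof}

\begin{rem}
The argument of \cite{ACHY} relies on the identity $\Delta J_\eps=J_\eps\Delta$ on $H^2(\Omega)$ \cite[Proposition 2.3]{ACHY}. This fails for constants: $J_\eps\Delta1=0$, while $(\Delta J_\eps1,w_1)=-\lambda_1\mu_\eps(\lambda_1)(1,w_1)\ne0$ because $w_1$ has one sign. We need no substitute for it.
\end{rem}

\section{Generalization Error Estimates}\label{sec:gen}

The only fact about networks that we use is the qualitative universal approximation theorem.

\begin{prop}[{\cite[Theorem 4.1]{Pinkus}}]\label{uat}
Let $g\in C^\infty(\R^{d+1})$, $r\in\N$ and $\eta>0$. There is a finite sum $\hp(z)=\sum_pc_p\sigma(a_p\cdot z+b_p)$ with $\|\hp-g\|_{C^r(Q)}\le\eta$.
\end{prop}

This applies to every $g\in C^\infty(Q)$, since such a function extends smoothly to $\R^{d+1}$ \cite[Chapter VI]{Stein}. Any greater depth may also be prescribed. Indeed, if $\sigma'(b)\neq0$, the additional layer $y\mapsto(\sigma(b+hy)-\sigma(b))/(h\sigma'(b))$ tends to the identity in $C^r_{\rm loc}$ as $h\to0$.

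\begin{Thm}\label{gen}
Let $\psi$ be a smooth solution of \eqref{pde}, let $\ell,k\in\N$ and let $\delta>0$. For every sufficiently small $\eps$ there is a network $\hp$ such that
\[
\E_G[m,j]+\Et[m,j]+\E[m,j]\le\delta\qquad\text{for all }m\le\ell,\ j\le k.
\]
\end{Thm}

\begin{proof}
Let $\eta=\|\hp-\psi\|_{C^{\ell+k+1}(Q)}$. The constants below are independent of $\eps$ and $\hp$. Since $J_\eps$ commutes with $\pa_t$, Proposition~\ref{reg} with $g=\pa_t^j\hp(t)$ and $v=\pa_t^j\psi(t)$ shows that $e\in X$ and
\[
M:=\max_{j\le k+1}\ \max_{0\le t\le T}|\pa_t^je(t)|_{\ell+2}\le C\big(\eps^{-1-\ell/2}\eta+|\ln\eps|^{-1}\big).
\]
As $\Res_i=Le$ and $\alpha\le2$, the Leibniz rule, \eqref{poincare} and \eqref{local} give $\|\pa_t^j\Res_i(t)\|_{H^\ell}\le CM$ for $j\le k$. Hence $\E_G^i$, $\Et$ and $\E$ are at most $CM$ for all the indices in question. The errors $\E_G^t$ and $\E_G^b$ are at most $C\eta$, the latter because $\psi|_{\pa\Omega}=0$. The sum in the statement is therefore at most
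\[
C|\ln\eps|^{-1}+C\eps^{-1-\ell/2}\eta .
\]
Take $\eps$ so small that the first term is at most $\delta/2$. Then choose $\hp$ by Proposition~\ref{uat} so that the second is at most $\delta/2$.
\end{proof}

With \eqref{sobolev}, this already gives mollified networks that converge to $\psi$ in every $H^k(\Omega\times(0,T))$.

\section{Total Error Estimates}\label{sec:tot}

We now show that \emph{every} network with small corrected errors is close to the solution after mollification. We first check that transport costs no derivative in the energy.

\begin{prop}\label{transport}
Let $a$ be a smooth divergence-free field on $\overline\Omega$, tangent to $\pa\Omega$. For $m\in\N$ and $v\in\Di$,
\[
|(D_m(a\cdot\na v),D_mv)|\le C\|a\|_{W^{m,\infty}}|v|_m^2 .
\]
\end{prop}

\begin{proof}
The operator $D_m$ has order $m$ and constant coefficients, so the Leibniz rule gives $\|D_m(a\cdot\na v)-a\cdot\na D_mv\|\le C\|a\|_{W^{m,\infty}}\|v\|_{H^m}$. Moreover, $(a\cdot\na D_mv,D_mv)=\frac12\int_\Omega\na\cdot(a|D_mv|^2)=0$. Now use \eqref{local}.
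\end{proof}

\begin{Thm}\label{tot}
Let $\psi$ be a smooth solution of \eqref{pde} and let $\ell,k\in\N$. For every network $\hp$ and every $\eps\in(0,1)$,
\begin{equation}\label{main1}
\E[\ell,k]^2\le C\sum_{j=0}^k\Et[\ell+k-j,j]^2 .
\end{equation}
If $u$ is admissible, then
\begin{equation}\label{main2}
\E[\ell,k]^2\le C\,\Et[\ell+k,k]^2 .
\end{equation}
The constants depend only on $\Omega$, $T$, $\ell$, $k$ and a bound for $\|u\|_{W^{\ell+k,\infty}(Q)}$.
\end{Thm}

\begin{proof}
Put $n=\ell+k$ and $e_j=\pa_t^je\in X$, and define
\[
Y(t)=\sum_{j=0}^k|e_j|_{n-j}^2,\qquad F(t)=\sum_{j=0}^k\|D_{n-j}\pa_t^j\Res_i\|^2 .
\]
Differentiating $Le=\Res_i$ in time gives, for $j\le k$,
\begin{equation}\label{diff}
\pa_te_j+\La^\alpha e_j=\pa_t^j\Res_i-u\cdot\na e_j-\sum_{p=1}^j\binom jp\pa_t^pu\cdot\na e_{j-p}.
\end{equation}
Let $m=n-j$, apply $D_m$, and take the inner product with $D_me_j$. By \eqref{local}, the left side becomes $\frac12\frac d{dt}|e_j|_m^2+|e_j|_{m+\alpha/2}^2$. On the right, the first term contributes at most $\frac12\|D_m\pa_t^j\Res_i\|^2+\frac12Y$. The second contributes at most $CY$ by Proposition~\ref{transport}. So does the sum, because $p+m\le n$ and $m+1\le n-(j-p)$ imply
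\[
\|D_m(\pa_t^pu\cdot\na e_{j-p})\|\le C\|u\|_{W^{n,\infty}(Q)}|e_{j-p}|_{m+1}\le CY^{1/2}.
\]
Summing over $j$ yields $Y'\le CY+F$, and Gronwall's inequality gives
\[
\max_{[0,T]}Y\le e^{CT}\Big(Y(0)+\int_0^TF\,dt\Big)\le e^{CT}\sum_{j=0}^k\Et[n-j,j]^2 .
\]
Since $n-j\ge\ell$, \eqref{poincare} gives $\E[\ell,k]^2\le C\int_0^TY\,dt$. This proves \eqref{main1}.

If $u$ is admissible, then $\Res_i=Le\in X$, so that $\|D_m\pa_t^j\Res_i\|=|\pa_t^j\Res_i|_m$ for all $m$ and $j$. By \eqref{poincare}, $\Et[n-j,j]\le C\Et[n,k]$, and \eqref{main2} follows.
\end{proof}

The next example shows that the initial residual had to be changed.

\begin{prop}\label{false}
Let $u=0$ and $f=0$, with any $\Omega$, $T$ and $\alpha$. There are a smooth solution $\psi$ and networks $\hp_N\to\psi$ in $C^\infty(Q)$ such that, for every $\eps\in(0,1)$ and all $\ell,k\in\N$,
\[
\lim_{N\to\infty}\E_G[\ell+k,k]=0,\qquad\lim_{N\to\infty}\E[\ell,k]>0 .
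\]
Thus \eqref{printed} fails even if $C$ is allowed to depend on $\eps$ and $\psi$.
\end{prop}

\begin{proof}
Choose $q$ with $\lambda_q>\lambda_1$, and let $\psi=\sum_{j\in\{1,q\}}\exp(-t\lambda_j^{\alpha/2})w_j$. Proposition~\ref{uat} provides networks $\hp_N\to\psi$ in $C^\infty(Q)$, so $\E_G^t$ and $\E_G^b$ tend to zero. By \eqref{mult}, $J_\eps\hp_N\to J_\eps\psi$ in $X$. Since $LJ_\eps\psi=0$, also $\E_G^i\to0$. On the other hand, $e\to J_\eps\psi-\psi$ in $X$. This limit is nonzero, because the strictly decreasing function $\mu_\eps$ cannot equal $1$ at both $\lambda_1$ and $\lambda_q$.
\end{proof}

\begin{rem}
The example is unaffected if the sum defining $\Res_t$ starts at $j=0$. With the sum starting at $j=1$, as printed, there is also a cruder obstruction. If $f=0$, the zero network has $\E_G[\ell,0]=0$ whatever $\psi_0$ is.
\end{rem}

\section{Concluding Remarks}\label{sec:end}

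Theorem~\ref{gen}, used with $\ell+k$ in place of $\ell$, makes the right sides of \eqref{main1} and \eqref{main2} arbitrarily small. Theorem~\ref{tot} and \eqref{sobolev} convert small residuals into a small error in any space-time Sobolev norm, uniformly in $\eps$. No boundary penalty is needed, since $J_\eps$ already imposes the boundary conditions.

The single-term bound \eqref{main2} also holds without admissibility if $k=0$, if $\alpha\ge1$, or if $u$ is independent of time (Proposition~\ref{noloss}). In the remaining case, where $k\ge1$, $\alpha<1$ and $u$ is time-dependent and not admissible, we prove only \eqref{main1}. For such $u$, the regularity theorem on which \cite{ACHY} rests is false.

\appendix
\section{Smooth Solutions and the Velocity Field}\label{app}

We first show that the regularity theorem of \cite{ACHY} can hold only for admissible velocities, and that smoothness of the solution cannot be omitted from Theorem~\ref{gen}.

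\begin{prop}\label{admissible}
If \eqref{pde} with $\psi_0=0$ has a solution in $X$ for every $f\in X$, then $u$ is admissible.
\end{prop}

\begin{proof}
Fix $v\in\Di$ and $0<h<t_0\le T$. Let $\psi_h\in X$ be the solution for $f=\rho(t)v$, where $\rho\in C_c^\infty(t_0-h,t_0)$ is nonnegative with integral $1$. By \eqref{local} and Proposition~\ref{transport},
\[
\frac d{dt}|\psi_h|_m^2\le(C+\rho)|\psi_h|_m^2+\rho|v|_m^2 .
\]
So $\psi_h$ vanishes for $t\le t_0-h$, and each $|\psi_h|_m$ is bounded independently of $h$. Integrating the equation over $[t_0-h,t_0]$ shows that $\psi_h(t_0)\to v$ in $C^\infty(\overline\Omega)$ as $h\to0$. Now $u\cdot\na\psi_h=f-\pa_t\psi_h-\La^\alpha\psi_h\in X$, and $\Di$ is closed in $C^\infty(\overline\Omega)$. Hence $u(t_0)\cdot\na v\in\Di$. The case $t_0=0$ follows by continuity.
\end{proof}

\begin{prop}\label{rough}
Let $\Omega$ be the unit disc with polar coordinates $(r,\vartheta)$. Take $\alpha=0$, $u\cdot\na=r^2\pa_\vartheta$ and $\psi_0=0$, and let $f=\phi(r)\cos\vartheta$ be a Dirichlet eigenfunction. Then the solution of \eqref{pde} belongs to $C^\infty(Q)$ but not to $X$, and $\E_G^i[3,0]$ has a positive lower bound independent of $\hp$ and $\eps$.
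\end{prop}

\begin{proof}
Note that $\phi(1)=0$, so $\phi'(1)\ne0$ by uniqueness for Bessel's equation. The solution is $\psi=\int_0^te^{-s}\phi(r)\cos(\vartheta-r^2s)\,ds$. At $r=1$ we find $\Delta\psi=4\phi'(1)\int_0^tse^{-s}\sin(\vartheta-s)\,ds\not\equiv0$, so $\psi\notin X$.

Let $v\in X$ and $R=Lv-f$. At $r=1$ we have
\[
R=0,\qquad\Delta R=4\pa_\vartheta\pa_rv,\qquad\pa_rR=(\pa_t+\pa_\vartheta+1)\pa_rv-\phi'(1)\cos\vartheta .
\]
Eliminating $v$ gives
\begin{equation}\label{trace}
4\pa_\vartheta\pa_rR-(\pa_t+\pa_\vartheta+1)\Delta R=4\phi'(1)\sin\vartheta\qquad\text{at }r=1 .
\end{equation}
Suppose that $\na\Delta R\to0$ in $L^2(Q)$ along a sequence of such $v$. The projection onto the angular modes $\cos\vartheta$ and $\sin\vartheta$ is a weighted average of rotations. It preserves $X$, fixes $f$, and commutes with $L$ and $\Delta$, so we may assume that $v$ contains only these modes. Then $\Delta R(t)$ has mean zero, and Poincar\'e's inequality gives $\Delta R\to0$ in $L^2(0,T;H^1)$. Elliptic regularity gives $R\to0$ in $L^2(0,T;H^2)$. By the trace theorem, the left side of \eqref{trace} tends to zero in distributions, a contradiction.
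\end{proof}

We next show that the number of derivatives of $u$ in Theorem~\ref{tot} cannot be reduced in general.

\begin{prop}\label{norm}
Let $\ell,k\ge1$ and $p=\ell+k-1$, so that $p\ge\max\{\ell,k\}$. Let $\alpha=0$, $T=2$ and $\Omega=B_4\subset\R^2$. The constants in \eqref{main1} and \eqref{main2} cannot be chosen uniformly over bounded sets of admissible fields in $W^{p,\infty}(Q)$.
\end{prop}

\begin{proof}
Choose smooth $a,b:[0,2]\to[0,1]$ with $a=0$ on $[0,1]$, $a\not\equiv0$, $b=0$ near $0$, and $b=1$ on $[1,2]$. Let $\chi\in C_c^\infty(B_4)$ equal $1$ on $B_3$, let $g_N(y)=N^{-p}\sin Ny$, and set
\[
u_N=(\pa_2,-\pa_1)\big[\chi(x)\big(a'(t)x_2+b'(t)N^{-p-1}\cos Nx_1\big)\big].
\]
These fields are admissible and equal $(a',b'g_N(x_1))$ on $B_3$. Each $\pa_t^ju_N$ is bounded in $W^{p,\infty}(Q)$ uniformly in $N$. For $f=0$ and a fixed nonzero $\psi_0\in C_c^\infty(B_1)$, the solution is
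\[
\psi=e^{-t}\psi_0\big(y,x_2-b(t)g_N(y)\big),\qquad y=x_1-a(t).
\]
It is supported in $B_3$, so it lies in $X$. Take $\hp=0$. Then $\Res_i=0$, and $\psi=e^{-t}\psi_0$ near $t=0$, so all the errors $\Et$ are independent of $N$. For $t\ge1$, however,
\[
\pa_t^k\pa_1^\ell\psi=-e^{-t}(-a')^kg_N^{(p+1)}(y)\,(\pa_2\psi_0)\big(y,x_2-g_N(y)\big)+O(1).
\]
By \eqref{local}, $\E[\ell,k]\ge cN$ for some $c>0$ and all large $N$.
\end{proof}

Finally, in two cases no derivative is lost at all.

\begin{prop}\label{noloss}
Let $\psi$ be a smooth solution. If $\pa_tu=0$ or $\alpha\ge1$, then $\E[\ell,k]\le C\Et[\ell,k]$ for all $\ell,k\in\N$, with $C$ depending only on $\Omega$, $T$, $\ell$, $k$ and $u$. In particular, \eqref{main2} holds with such a constant.
\end{prop}

\begin{proof}
Let $B(v,w)=(D_\ell(\pa_t^pu\cdot\na v),D_\ell w)$ for $v,w\in\Di$. By \eqref{local}, $|B(v,w)|\le C|v|_{\ell+1}|w|_\ell$. Polarizing Proposition~\ref{transport} gives $|B(v,w)+B(w,v)|\le C|v|_\ell|w|_\ell$, so also $|B(v,w)|\le C|v|_\ell|w|_{\ell+1}$. Interpolation between these weighted sequence norms yields $|B(v,w)|\le C|v|_{\ell+1/2}|w|_{\ell+1/2}$.

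Now test \eqref{diff} as before, but with $m=\ell$ for every $j$. The sum over $p$ vanishes if $\pa_tu=0$. If $\alpha\ge1$, we estimate it by the bound on $B$ and Young's inequality. In both cases,
\[
\frac d{dt}|e_j|_\ell^2+|e_j|_{\ell+\alpha/2}^2\le C|e_j|_\ell^2+\|D_\ell\pa_t^j\Res_i\|^2+C\sum_{q<j}|e_q|_{\ell+\alpha/2}^2 .
\]
Gronwall's inequality, applied for $j=0,\dots,k$ in turn, gives $\int_0^T|e_j|_{\ell+\alpha/2}^2dt\le C\Et[\ell,k]^2$. This proves the first claim. The second follows from $\E[\ell,k]\le C\E[\ell+k,k]$.
\end{proof}

\end{document}
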